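\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\ind}{\operatorname{ind}}

\title{Optimal decay rates in the finite-time stabilization of degenerate singular parabolic equations by impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast impulse controls can bring to rest, at a time $T$, a one-dimensional parabolic equation with diffusion $x^\alpha$, $0\le\alpha<2$, and a sub-critical or critical singular potential. For geometric impulse times of ratio $b>1$ and any control set of positive measure, we construct feedbacks with decay $\exp(-\exp(K(T-t)^{-\ln2/\ln b}))$, for every $K>0$. If the control set misses an interval, no bounded trajectory with nonzero initial state decays faster than all these rates. We then allow only one scalar per impulse, acting through one fixed actuator. Suppose that the impulse times satisfy $k(T-\tau_k)\to\sigma$ and that the numbers $1/(T-\tau_k)$ are uniformly separated, and put $L=2/(2-\alpha)$. Finite-time stabilization is impossible if $\sigma<L^2/(2\pi)$. If $\sigma>L^2/(2\pi)$, it holds for every actuator whose Fourier coefficients are not too small, and the supremum of the constants $a$ for which the decay $e^{-a/(T-t)}$ can be achieved is exactly $\pi^2\sigma^2/L^2-L^2/4$.
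\end{abstract}

\section{Introduction}

Fix $T>0$, a measurable set $\omega\subset(0,1)$ of positive measure, and times $0<\tau_0<\tau_1<\cdots$ converging to $T$. This paper concerns the impulse controlled system
\begin{equation}\label{sys}
\begin{cases}
\partial_ty-(x^\alpha y_x)_x-\dfrac{\mu}{x^\beta}\,y=0, & x\in(0,1),\ t\in(0,T)\setminus\{\tau_k:k\ge0\},\\[2pt]
y(\cdot,\tau_k)=y(\cdot,\tau_k^-)+\mathbf 1_\omega h_k, & k\ge0,\\
y(\cdot,0)=y_0\in L^2(0,1),
\end{cases}
\end{equation}
with $h_k\in L^2(\omega)$ and the boundary conditions
\[
y(1,t)=0,\qquad
\begin{cases}
y(0,t)=0&\text{if }0\le\alpha<1\quad\text{(WD)},\\
(x^\alpha y_x)(0,t)=0&\text{if }1\le\alpha<2\quad\text{(SD)}.
\end{cases}
\]
States and controls are real valued, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ are the norm and scalar product of $L^2(0,1)$. A feedback is a rule $h_k=\mathcal L_k(y(t_k))$, where $\mathcal L_k:L^2(0,1)\to L^2(\omega)$ is bounded and linear. The measurement times are given and satisfy $0\le t_0<\tau_0<t_1<\tau_1<\cdots$. The basic example is the geometric schedule
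\begin{equation}\label{geo}
t_k=T(1-b^{-k}),\qquad \tau_k=\tfrac12(t_k+t_{k+1}),\qquad b>1 .
\end{equation}

For controls distributed in time, the null controllability of parabolic equations goes back to the moment method \cite{FR} and to the iteration of Lebeau and Robbiano \cite{LR}. Degenerate and singular equations were treated by Carleman estimates in \cite{CMV,V,FS}. Spectral inequalities on open sets for $-(x^\alpha u_x)_x$ are proved in \cite{BP,BPS}. Measurable sets have been considered recently for inverse-square potentials \cite{LWZ} and for boundary-degenerate operators with bounded potentials in higher dimension \cite{LW}. Finite-time stabilization of the heat equation by a time-varying feedback was obtained in \cite{CN}.

For impulse controls, rapid stabilization of the heat equation is studied in \cite{PWX}. Buffe and Phung \cite{BP} obtained finite-time stabilization of \eqref{sys} for $\mu=0$ and open $\omega$, and their scheme was adapted to dynamic boundary conditions in \cite{CGMZ}. Burq and Moyano \cite{BM} control uniformly parabolic equations from very small sets, at times with $\tau_{k+1}-\tau_k\ge c(\tau_k-\tau_{k-1})$, by impulses of size $O(e^{-D/(\tau_{k+1}-\tau_k)})$ for any $D$. The closest work is that of Zouhair, El Guermai and Ouelddris \cite{ZEO}, which builds on the observation estimate of \cite{MMOS}. For the schedule \eqref{geo} and an interval $\omega$ with endpoint $0$, their main theorem gives feedbacks such that
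\begin{equation}\label{old}
\|y(t)\|\le C\exp\Bigl(-\frac1{\mathcal M}\,\frac T{T-t}\Bigr)\|y_0\|
\end{equation}
for some $C,\mathcal M>0$. Their $k$-th impulse combines about $b^k$ spatial profiles, which change with $k$. To our knowledge, the optimal decay rate has not been determined even for the heat equation, and neither has the number of impulses that a single actuator needs.

We address both questions under the assumptions of \cite{ZEO}, which are in force throughout. With $\alpha\in[0,2)$ and $\mu(\alpha)=(1-\alpha)^2/4$, they are:
\begin{itemize}
\item sub-critical potentials: either $0<\beta<2-\alpha$ and $\mu\in\mathbb R$, or $\alpha\ne1$, $\beta=2-\alpha$ and $\mu<\mu(\alpha)$;
\item critical potentials: $\alpha\neq1$, $\beta=2-\alpha$ and $\mu=\mu(\alpha)$.
\end{itemize}

\begin{definition}
System \eqref{sys} is \emph{finite-time stabilizable} if there is a feedback for which $\|y(t)\|\to0$ as $t\to T^-$, for every $y_0$.
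\end{definition}

Our first result says that each impulse can square the logarithm of the decay factor, and can do essentially no more.

\begin{theorem}\label{thmA}
Put $\tau_{-1}=0$ and assume that $\tau_k-\tau_{k-1}\ge\gamma^{k+1}$ for some $\gamma\in(0,1)$ and all $k\ge0$. There is $C\geq 1$ such that the following holds for every $R\ge2$.
\begin{itemize}
\item[(i)] There are finite-rank operators $\mathcal L_k$ such that, for every $y_0$, one has $\sup_{t<T}\|y(t)\|\le e^{CR}\|y_0\|$ and
\[
\|y(t)\|+\|h_k\|_{L^2(\omega)}\le\exp\bigl(-R^{2^k}\bigr)\|y_0\|\qquad(k\ge1,\ \tau_k\le t<\tau_{k+1}).
\]
\item[(ii)] Assume that $\omega$ is disjoint from some nonempty open subinterval of $(0,1)$. Whatever the impulses $h_k$, a solution with $\sup_{t<T}\|y(t)\|\le e^R\|y(\tau_0^-)\|$ satisfies
\[
\|y(t)\|\ge\exp\bigl(-(CR)^{2^k}\bigr)\|y_0\|\qquad(k\ge0,\ 0\le t\le\tau_k).
\]
\end{itemize}
\end{theorem}

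\begin{corollary}\label{corA}
Consider the schedule \eqref{geo} with any $b>1$, and let $\kappa=\ln2/\ln b$. For every $K>0$ there are a feedback and a constant $C$ such that, for all $y_0$,
\[
\|y(t)\|\le C\exp\Bigl(-\exp\Bigl(K\Bigl(\frac T{T-t}\Bigr)^{\kappa}\Bigr)\Bigr)\|y_0\|,\qquad0\le t<T .
\]
If $\omega$ misses an interval, every bounded solution with $y_0\neq0$ satisfies the reverse inequality, with $C=1$ and some $K$ depending on the solution.
\end{corollary}

Thus the geometric condition of \cite{ZEO} is unnecessary, and \eqref{old} improves to a double exponential whose exponent $\kappa$ is optimal.

Our second result concerns impulses
\begin{equation}\label{scalar}
h_k=c_kg,\qquad c_k\in\mathbb R,
\end{equation}
with one fixed actuator $g\in L^2(\omega)$, extended by zero. We call the schedule \emph{regular with density} $\sigma\in[0,\infty)$ if
\begin{equation}\label{reg}
\lim_{k\to\infty}k(T-\tau_k)=\sigma,\qquad\inf_{k}\Bigl(\frac1{T-\tau_{k+1}}-\frac1{T-\tau_k}\Bigr)>0 .
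\end{equation}
Let $(\phi_n)_{n\ge1}$ be the normalized eigenfunctions of the spatial operator. We call $g$ \emph{admissible} if the numbers $g_n=\langle g,\phi_n\rangle$ are nonzero and $\ln|g_n|=o(n^2)$. Every $\omega$ carries such an actuator (Lemma~\ref{lem:act}). Set
\[
L=\frac2{2-\alpha},\qquad\sigma_*=\frac{L^2}{2\pi},\qquad a_*=\frac{\pi^2\sigma^2}{L^2}-\frac{L^2}4 .
\]
Note that $a_*$ has the sign of $\sigma-\sigma_*$.

\begin{theorem}\label{thmB}
Consider \eqref{sys} and \eqref{scalar} with a regular schedule of density $\sigma$.
\begin{itemize}
\item[(i)] Let $\sigma>\sigma_*$, let $g$ be admissible and let $0<a<a_*$. There are $\ell_k\in L^2(0,1)$ and $C>0$ such that the feedback $c_k=\langle y(t_k),\ell_k\rangle$ gives, for all $y_0$, $t<T$ and $k\geq0$,
\[
\|y(t)\|\le Ce^{-a/(T-t)}\|y_0\|,\qquad|c_k|\le Ce^{-a/(T-\tau_k)}\|y_0\| .
\]
\item[(ii)] Let $g$ be admissible and $y_0\ne0$. If real numbers $c_k$ are such that $y(t)\to0$ as $t\to T^-$, then $\sigma\ge\sigma_*$ and
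\[
\liminf_{t\to T^-}\,(T-t)\ln\frac1{\|y(t)\|}\le a_* .
\]
If $g$ is not admissible, the same statement holds for at least one $y_0\ne0$.
\end{itemize}
\end{theorem}

So an estimate of the form \eqref{old} is achieved with one actuator, and the supremum of the possible values of $T/\mathcal M$ is $a_*$. This number does not depend on the potential, on $\omega$, or on the admissible actuator. The key to part (i) is the following sampling inequality.

\begin{theorem}\label{thmC}
Let $1\le\rho_1<\rho_2<\cdots$ satisfy $\inf_n(\rho_{n+1}-\rho_n)>0$ and $\rho_n/n\to\pi/L$. Assume \eqref{reg} with $\sigma>\sigma_*$, and let $0<a<a_*$. There is $C>0$ such that, for every bounded sequence $(u_n)$, the function $f(s)=\sum_nu_ne^{-\rho_n^2s}$ satisfies
\[
|u_n|\le Ce^{2\pi\sigma\rho_n/L}\,\sup_{k\geq0}e^{-a/(T-\tau_k)}|f(T-\tau_k)|,\qquad n\ge1 .
\]
\end{theorem}

Its proof passes back and forth between a function and a transform of it, in the spirit of the work on Fourier uniqueness pairs \cite{RS,KNS}. It uses two classical theorems of P\'olya and V.~Bernstein, and a heat kernel with a complex parameter, related to the transmutation kernel of \cite{EZ}. Theorem~\ref{thmA}(i) is a Lebeau--Robbiano iteration in which the frequency threshold is squared at each step.

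\begin{remark}
The schedule \eqref{geo} is regular with $\sigma=0$, so it never suffices for one actuator. The schedule $\tau_k=T\frac{k+1}{k+2}$ has $\sigma=T$. With one admissible actuator it therefore has a minimal time: the system is finite-time stabilizable if $T>\frac2{\pi(2-\alpha)^2}$, and is not if $T<\frac2{\pi(2-\alpha)^2}$.
\end{remark}

Section~\ref{sec2} contains the functional setting and the spectral estimates. Theorem~\ref{thmA} and its corollary are proved in Section~\ref{sec3}, and Theorems~\ref{thmC} and~\ref{thmB} in Section~\ref{sec4}.

\section{Functional setting}\label{sec2}

Let $Au=(x^\alpha u_x)_x+\mu x^{-\beta}u$. The boundary conditions are understood in the usual variational sense (see \cite{V}): $-A$ is the Friedrichs extension from $C_c^\infty(0,1)$. Between impulses, solutions evolve by $e^{tA}$.

The substitution $r=Lx^{1/L}$, $w(r)=x^{\alpha/4}u(x)$ is unitary from $L^2(0,1)$ onto $L^2(0,L)$. It turns $-A$ into
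\[
-\partial_r^2+\frac{L^2\mu(\alpha)-1/4}{r^2}-\mu\Bigl(\frac Lr\Bigr)^{\beta L},
\]
and $\beta L=2$ exactly when $\beta=2-\alpha$. Hence, for $\delta\geq0$, the operator $P=\delta-A$ becomes $-\partial_r^2+V$ with
\[
V(r)=\frac{\nu^2-1/4}{r^2}-\mu'r^{-\varsigma}+\delta,\qquad\nu\ge0,\quad\mu'\in\mathbb R,\quad0\le\varsigma<2 .
\]
The function $V$ is holomorphic for $\Re r>0$, and $|V|\le Cr^{-2}$ on $(0,L]$. From now on we use the variable $r$. We keep the letter $\omega$ for the image of the control set, and write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$.

For $w\in C_c^\infty(0,\ell)$, $\ell\le L$, write $w=r^{1/2}\psi$ and
\[
Q(w)=\int\Bigl(w'^2-\frac{w^2}{4r^2}\Bigr)dr=\int r\psi'^2\,dr .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{hardy}
w(r)^2\le r\ln(\ell/r)\,Q(w),\qquad\text{hence}\qquad\|w\|^2\le\tfrac14\ell^2Q(w).
\end{equation}
Taking $\ell=L$, we see that $\int_0^\eta r^{-\varsigma}w^2\le o(1)Q(w)$ as $\eta\to0$. We can therefore fix $\delta$ so that the form $\mathfrak q$ of $P$ satisfies
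\begin{equation}\label{coer}
\mathfrak q(w)\ge\tfrac12Q(w)+\|w\|^2 .
\end{equation}
Bounded subsets of the form domain are bounded in $H^1(\eta,L)$ for each $\eta>0$, and are uniformly small in $L^2(0,\eta)$ as $\eta\to0$. So $P\ge1$ has compact resolvent. Its eigenvalues $\lambda_n=\rho_n^2$ are simple, because $\phi_n(L)=0$. We let $\Pi_N$ be the orthogonal projection onto the span of the $\phi_n$ with $\rho_n\le N$.

Replacing $y(t)$ by $e^{-\delta t}y(t)$ and $h_k$ by $e^{-\delta\tau_k}h_k$ replaces $A$ by $-P$, and changes norms by a factor between $e^{-\delta T}$ and $1$. We call the result the \emph{shifted system}. Also, $y(\tau_k^-)$ is a bounded linear function of $y(t_k)$. It therefore suffices to construct feedbacks acting on $y(\tau_k^-)$.

\begin{lemma}\label{lem:spec}
There are $c,C>0$ such that
\[
c\le\rho_{n+1}-\rho_n\le C,\qquad c\rho_n\le|\phi_n'(L)|\le C\rho_n ,
\]
and $\rho_n/n\to\pi/L$. Each $\phi_n$ is holomorphic for $\Re r>0$. For every compact subset $\mathcal K$ of this half-plane there is $C_{\mathcal K}$ such that
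\begin{equation}\label{holo}
\sup_{\mathcal K}|f|\le e^{C_{\mathcal K}N}\|f\|\qquad(N\ge1,\ f\in\Ran\Pi_N).
\end{equation}
\end{lemma}

\begin{proof}
Write $\phi=\phi_n$, $\rho=\rho_n$ and $B_n=-\phi'(L)/\rho\neq0$. The function $E=\phi^2+\phi'^2/\rho^2$ satisfies $|E'|\le|V|E/\rho$. Hence $|\phi|\le C|B_n|$ on $[1/(2\rho),L]$.

Take a smooth $\chi$ supported in $[0,1/\rho)$, equal to $1$ on $[0,1/(2\rho)]$, with $|\chi'|\le3\rho$. By \eqref{hardy}, \eqref{coer} and the eigenvalue equation,
\[
2\rho^2\|\chi\phi\|^2\le\mathfrak q(\chi\phi)=\rho^2\|\chi\phi\|^2+\|\chi'\phi\|^2 .
\]
Thus $\int_0^{1/\rho}\phi^2\le CB_n^2/\rho$. For $r\ge1/\rho$, variation of constants gives
\[
|\phi(r)-B_n\sin\rho(L-r)|\le\frac1\rho\int_r^L|V\phi|\le\frac{C|B_n|}{\rho r}.
\]
Together these bounds yield $\|\phi_n/B_n-\sin\rho_n(L-\cdot)\|^2\le C/\rho_n$. In particular $B_n^2\to2/L$, which gives the bounds on $\phi_n'(L)$.

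Put $\Delta_n=\rho_{n+1}-\rho_n>0$. The orthogonality of $\phi_n$ and $\phi_{n+1}$ now implies $\sin(L\Delta_n)/\Delta_n\to0$. Hence $\liminf\Delta_n\ge\pi/L$. The min-max principle with test functions in $H_0^1(\eta,L)$ gives $\lambda_n\le\pi^2n^2/(L-\eta)^2+C_\eta$ for every $\eta\in(0,L)$. So $\rho_n/n\to\pi/L$.

For a fixed nonzero $\chi\in C_c^\infty(0,L)$ and any $\xi\ge1$, we have $\|(P-\xi^2)(\chi e^{i\xi r})\|\le C\xi\|\chi\|$. Some $\rho_n$ therefore lies within $C$ of $\xi$, and $(\Delta_n)$ is bounded.

Finally, the differential equation extends $\phi_n$ to $\Re r>0$. Gronwall's lemma on segments issued from $L$ gives $|\phi_n|\le e^{C\rho_n}$ on $\mathcal K$. Since $\dim\Ran\Pi_N\le CN$, \eqref{holo} follows.
\end{proof}

\subsection{A spectral inequality on measurable sets}

The passage to measurable sets below relies on analyticity, as in \cite{AE}.

\begin{proposition}\label{prop:LR}
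For every measurable $\omega\subset(0,L)$ of positive measure there is $C_1>0$ such that
\[
\|f\|\le e^{C_1N}\|f\|_\omega\qquad(N\ge1,\ f\in\Ran\Pi_N).
\]
\end{proposition}

\begin{proof}
Let $f=\sum_{n\le m}u_n\phi_n$ with $\|f\|=1$ and $m\le CN$. Let $\mathbb D$ be the disc $|r-L|\le L/2$. For $n\le m$ we have
\[
\prod_{j\le m,\,j\ne n}(-\partial_r^2+V-\lambda_j)\,f=u_n\phi_n\prod_{j\le m,\,j\ne n}(\lambda_n-\lambda_j).
\]
Apply the factors on the left one at a time, each time shrinking the radius of the disc by $L/(4m)$. By Cauchy's estimates and $\lambda_j\le Cm^2$, the left side is at most $(Cm^2)^{m-1}\sup_{\mathbb D}|f|$ for $|r-L|\le L/4$. On this smaller disc, $\sup|\phi_n|\ge c|\phi_n'(L)|\ge c'$. Moreover $|\lambda_n-\lambda_j|\ge c|n-j|(n+j)$, so the product on the right has modulus at least
\[
c^{m-1}(n-1)!\,(m-n)!\,(m-1)!\ge(c'm^2)^{m-1}.
\]
Therefore $|u_n|\le C^m\sup_{\mathbb D}|f|$, and $\sup_{\mathbb D}|f|\ge e^{-CN}$.

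Choose a compact set $\omega'\subset\omega$ of positive measure. Choose an open disc $\Omega$ containing $\omega'\cup\mathbb D$, with closure in $\Re r>0$. By \eqref{holo}, $M=\sup_\Omega|f|$ lies between $e^{-CN}$ and $e^{CN}$. The function $U=\ln(M/|f|)$ is the sum of a nonnegative harmonic function and of Green functions $G_\Omega(\cdot,\zeta)$ with poles at the zeros of $f$. The mean of each summand over $\omega'$ is at most $C$ times its value at any $z\in\mathbb D$. This follows from Harnack's inequality, except for poles in a fixed compact neighbourhood of $\omega'\cup\mathbb D$. For those poles the mean is bounded above, since the logarithm is locally integrable on lines, and the value at $z$ is bounded below. By Jensen's inequality,
\[
\frac1{|\omega'|}\int_{\omega'}\frac{|f|^2}{M^2}\ge e^{-2CU(z)}=\Bigl(\frac{|f(z)|}M\Bigr)^{2C},\qquad z\in\mathbb D .
\]
Taking the supremum over $z$ completes the proof.
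\end{proof}

\begin{lemma}\label{lem:act}
There is an admissible actuator $g\in L^2(\omega)$.
\end{lemma}

\begin{proof}
Let $e_n=\mathbf 1_\omega\phi_n/\|\phi_n\|_\omega$. Choose signs $\epsilon_n=\pm1$ successively so that $|\langle\sum_{j\le n}\epsilon_j3^{-j}e_j,e_n\rangle|\ge3^{-n}$, and put $g=\sum_j\epsilon_j3^{-j}e_j$. Since $\sum_{j>n}3^{-j}=3^{-n}/2$, we obtain $|g_n|\ge\frac12\,3^{-n}\|\phi_n\|_\omega\ge e^{-Cn}$.
\end{proof}

\section{Finite time stabilization at the optimal rate}\label{sec3}

The lower bound rests on the following lemma. It shows that an impulse which leaves an interval untouched cannot move the state to arbitrarily high frequencies.

\begin{lemma}\label{lem:hide}
Let $I$ be a nonempty open interval with closure in $(0,L)$. There is $C_*\ge2$ with the following property. If $N\ge1$, if $\|v\|\le1$ and $\|w\|\le1$, if $v=w$ on $I$, and if
\[
\|v\|\ge e^{-N},\qquad\|v-\Pi_Nv\|\le e^{-C_*N},
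\]
then $\|\Pi_{C_*N}w\|\ge e^{-C_*N}$.
\end{lemma}

\begin{proof}
Put $f=\Pi_Nv$, so that $e^{-2N}\le\|f\|\le1$. Fix an interval $I'\Subset I$, and let $C_1$ be the constant of Proposition~\ref{prop:LR} for $I'$. For every integer $m\ge1$ there is $\chi_m\in C_c^\infty(I)$ with $0\le\chi_m\le1$, $\chi_m=1$ on $I'$, and $|\chi_m^{(j)}|\le(Cm)^j$ for $j\le2m$; see \cite[Section 1.4]{H}. Let $\psi=\chi_mf$ and $C_2=2C_1+5$. If $C_*\ge C_2$, then
\begin{equation}\label{pair}
\langle w,\psi\rangle=\langle v,\psi\rangle\ge\|f\|_{L^2(I')}^2-e^{-C_*N}\ge e^{-C_2N}.
\end{equation}

Next we estimate $P^m\psi$. On $I$ we have $|V^{(j)}|\le C_V^{j+1}j!$. By \eqref{holo} and Cauchy's estimates, also $|f^{(j)}|\le e^{CN}C^jj!$ on $I$. Define
\[
[\varphi]_l=\max_{j\le l}\,(Bm)^{-j}\|\varphi^{(j)}\|_\infty,
\]
where $B\ge4C_V$ is a large constant independent of $m$ and $N$. Leibniz's rule gives $[\psi]_{2m}\le e^{CN}$. Since $\binom ji\,i!\le(2m)^i$ for $j\le2m$, it also gives $[V\varphi]_l\le2C_V[\varphi]_l$ for $\varphi\in C_c^\infty(I)$ and $l\le2m$. Hence $[P\varphi]_{l-2}\le(B^2m^2+2C_V)[\varphi]_l$. Iterating, we find
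\[
\|P^m\psi\|\le(C_3m)^{2m}e^{C_3N}
\]
with $C_3$ independent of $m$ and $N$.

Choose $m=\lceil(C_2+C_3)N\rceil$ and $M=eC_3m$. Then
\[
\|\psi-\Pi_M\psi\|\le M^{-2m}\|P^m\psi\|\le e^{C_3N-2m}\le e^{-2C_2N}.
\]
By \eqref{pair} and $\|\psi\|\le1$,
\[
\|\Pi_Mw\|\ge\langle w,\Pi_M\psi\rangle\ge e^{-C_2N}-e^{-2C_2N}\ge e^{-2C_2N}.
\]
It suffices to take $C_*=\max\{2C_2,\ eC_3(C_2+C_3+1)\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

\emph{Part (i).} We work with the shifted system. By Proposition~\ref{prop:LR}, the operator $\Gamma_N=\Pi_N\mathbf 1_\omega\Pi_N$ satisfies $\Gamma_N\ge e^{-2C_1N}$ on $\Ran\Pi_N$. For $v\in L^2$, the impulse $h=-\mathbf 1_\omega\Gamma_N^{-1}\Pi_Nv$ satisfies
\[
\Pi_N(v+h)=0,\qquad\|h\|^2=\langle\Gamma_N^{-1}\Pi_Nv,\Pi_Nv\rangle\le e^{2C_1N}\|v\|^2 .
\]
In particular $\|v+h\|+\|h\|\le e^{C'N}\|v\|$, where $C'=C_1+2$. We apply this impulse at time $\tau_k$, with $v=y(\tau_k^-)$ and $N=N_k$, where
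\[
N_k=B\gamma^{-k-3}R^{2^k},\qquad B=2C'+1+\delta T .
\]
This choice ensures that $(\tau_{k+1}-\tau_k)N_k^2\ge BN_{k+1}$.

Let $m_k=\|y(\tau_k)\|+\|h_k\|$. Since $\Pi_{N_k}y(\tau_k)=0$, we have
\[
m_{k+1}\le e^{C'N_{k+1}-(\tau_{k+1}-\tau_k)N_k^2}\,m_k\le e^{-(C'+1)N_{k+1}}m_k .
\]
Also $m_0\le e^{C'N_0}\|y_0\|$, and $(N_k)$ increases. Hence $m_k\le e^{-N_k}\|y_0\|$ for $k\ge1$. The norm does not increase between impulses, $N_0$ is a constant times $R$, and $N_k\ge R^{2^k}+\delta T$. Undoing the shift proves (i).

\medskip
\emph{Part (ii).} We may assume $y_0\ne0$ and normalize so that $\sup_{t<T}\|y(t)\|=1$. The shifted solution, still denoted by $y$, satisfies $\|y(t)\|\le1$ and $\|y(\tau_0^-)\|\ge e^{-R-\delta T}$. Let $C_*$ be given by Lemma~\ref{lem:hide} for an interval disjoint from $\omega$. Put
\[
B=TC_*^2+C_*,\qquad M_0=(C_*/\gamma+\delta T)R,\qquad M_{k+1}=BM_k^2 .
\]
Then $BM_k=(BM_0)^{2^k}$ and $M_k\ge M_0^{k+1}\ge C_*\gamma^{-k-1}$.

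We show by induction that $\|y(\tau_k^-)\|\ge e^{-M_k}$. This is true for $k=0$. Suppose that it holds for $k$, and put $v=y(\tau_k^-)$ and $w=y(\tau_k)$. The solution has evolved freely during a time at least $\gamma^{k+1}$ before $\tau_k$, so
\[
\|v-\Pi_{M_k}v\|\le e^{-\gamma^{k+1}M_k^2}\le e^{-C_*M_k}.
\]
Lemma~\ref{lem:hide} yields $\|\Pi_{C_*M_k}w\|\ge e^{-C_*M_k}$. Therefore
\[
\|y(t)\|\ge e^{-TC_*^2M_k^2-C_*M_k}\ge e^{-M_{k+1}}\qquad(\tau_k\le t<\tau_{k+1}),
\]
which closes the induction.

These bounds, with $\|y(t)\|\ge\|y(\tau_0^-)\|$ for $t<\tau_0$, give $\|y(t)\|\ge e^{-C_*M_k}\ge\exp(-(BM_0)^{2^k})$ for all $t\le\tau_k$. Undoing the shift only increases the norm, and $\|y_0\|\le1$. This proves (ii). \qed

\begin{proof}[Proof of Corollary \ref{corA}]
The schedule \eqref{geo} satisfies the spacing condition for small $\gamma$, and $Tb^{-k-1}<T-\tau_k<Tb^{-k}$. Hence
\[
2^k\le\Bigl(\frac T{T-t}\Bigr)^\kappa\le2^{k+2}\qquad(\tau_k\le t<\tau_{k+1}).
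\]
The upper bound follows from Theorem~\ref{thmA}(i) with $R=2e^{4K}$, the times $t<\tau_1$ being absorbed in $C$. If $y_0\ne0$, then $y(\tau_0^-)\ne0$. A bounded solution thus satisfies the hypothesis of Theorem~\ref{thmA}(ii) for some $R$, and the lower bound holds with $K=2\ln(CR)$.
\end{proof}

\begin{remark}
When $\omega$ misses an interval, Theorem~\ref{thmA}(ii) shows that finitely many impulses in $(0,T)$ never bring a nonzero state to rest. This answers the question on a single pulse in \cite[Section 5]{ZEO} for such sets. The qualitative fact also follows directly from analyticity; compare \cite{QW} for heat equations.
\end{remark}

\begin{remark}
The assumption on $\omega$ in Theorem~\ref{thmA}(ii) cannot be dropped. Given $\varepsilon\in(0,1)$ and any sequence $(N_k)$, let $\omega_k$ be a union of equally spaced open intervals of relative density $\varepsilon_k=2^{-k-1}\varepsilon$. If the spacing is fine enough, then $\|f\|_{\omega_k}^2\ge\frac12\varepsilon_k\|f\|^2$ on the finite-dimensional space $\Ran\Pi_{N_k}$. For $\omega=\bigcup_k\omega_k$, the $k$-th impulse constructed above multiplies the norm by at most $1+(2/\varepsilon_k)^{1/2}$, whatever $N_k$ is. So any prescribed decay as $t\to T$ is achieved from a suitable open set of arbitrarily small measure.
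\end{remark}

\section{Minimal norm impulse control with a single actuator}\label{sec4}

Theorem~\ref{thmB} is not affected by the shift, so we work with the shifted system. We write
\[
s_k=T-\tau_k,\qquad z_k=1/s_k,\qquad p_*=\pi\sigma/L,
\]
so that $a_*=p_*^2-L^2/4$.

Say that a positive sequence $(\xi_k)$ is \emph{regular with density} $D$ if $\inf_k(\xi_{k+1}-\xi_k)>0$ and $k/\xi_k\to D$. The sequences $(z_k)$, $(\rho_n)$ and $(2\rho_n)$ are regular with densities $\sigma$, $L/\pi$ and $L/(2\pi)$. For a regular sequence, the series $\sum b_ke^{-\xi_kw}$ has abscissa of convergence, and of absolute convergence, $\limsup\xi_k^{-1}\ln|b_k|$. We use two classical results about a regular sequence $(\xi_k)$ of density $D$.

\medskip\noindent\textbf{P\'olya's theorem} \cite[Chapter VI]{Lev}. \emph{If $\sum b_ke^{-\xi_kw}$ has a finite abscissa of convergence, then its sum has a singular point on every segment of the line of convergence of length greater than $2\pi D$.}

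\medskip\noindent\textbf{Bernstein's theorem} \cite[Chapter VII]{Lev}. \emph{Let $\Phi$ be holomorphic for $\Re z>0$, with $|\Phi(z)|\le Ce^{C|z|}$ in a sector $|\arg z|\le\theta$, $0<\theta<\pi/2$. Put $\ind_\Phi(\vartheta)=\limsup_{\varrho\to\infty}\varrho^{-1}\ln|\Phi(\varrho e^{i\vartheta})|$. Suppose that $D>0$ and that $\ind_\Phi(\vartheta)\le u\cos\vartheta+v|\sin\vartheta|$ for $|\vartheta|\le\theta$, with $u\in\mathbb R$ and $v<\pi D$. Then $\ind_\Phi(0)=\limsup_k\xi_k^{-1}\ln|\Phi(\xi_k)|$.}

\medskip
We use Bernstein's theorem in the following form. If $\ind_\Phi(\pm\theta)\le M$, then
\begin{equation}\label{bern}
\ind_\Phi(0)\le\max\Bigl\{\limsup_k\frac{\ln|\Phi(\xi_k)|}{\xi_k},\ \frac M{\cos\theta}-\pi D\tan\theta\Bigr\}.
\end{equation}
Indeed, suppose that $u=\ind_\Phi(0)$ exceeds the second term. Then $v=(M-u\cos\theta)/\sin\theta<\pi D$, and the Phragm\'en--Lindel\"of principle gives the hypothesis of the theorem.

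\subsection{Proof of Theorem \ref{thmC}}

For a sequence $\mathbf u=(u_n)$ let $p(\mathbf u)=\limsup_n(2\rho_n)^{-1}\ln|u_n|$. If $p(\mathbf u)<\infty$, the series $f(s)=\sum u_ne^{-\rho_n^2s}$ converges for $\Re s>0$.

\begin{lemma}\label{lem:dich}
Let $\sigma>0$ and $p(\mathbf u)<p_*$.
\begin{itemize}
\item[(a)] If $a>0$ and $\sup_ke^{-az_k}|f(s_k)|<\infty$, then $p(\mathbf u)\le(a+L^2/4)^{1/2}$.
\item[(b)] If $f(s_k)=0$ for all $k$, then $\mathbf u=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $p=p(\mathbf u)$ and $H=\limsup_{s\to0^+}s\ln|f(s)|$. In case (b) put $a=-\infty$.

\emph{Step 1: from the samples to the real axis.} Let $p'>\max\{p,0\}$. Since $\sum|u_n|e^{-2p'\rho_n}<\infty$ and $2p'\rho-\rho^2\Re s\le p'^2/\Re s$, we have $|f(s)|\le Ce^{p'^2/\Re s}$. So $\Phi(z)=f(1/z)$ satisfies
\[
|\Phi(\varrho e^{i\vartheta})|\le Ce^{p'^2\varrho/\cos\vartheta}.
\]
Apply \eqref{bern} with $\xi_k=z_k$, $M=p'^2/\cos\theta$ and $\tan\theta=\pi\sigma/(2p'^2)$. This gives
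\begin{equation}\label{step1}
H\le\max\Bigl\{a,\ p'^2-\frac{\pi^2\sigma^2}{4p'^2}\Bigr\}.
\end{equation}

\emph{Step 2: from the real axis to the coefficients.} The series $\mathcal D(w)=\sum u_ne^{-2\rho_nw}$ has abscissa of convergence $p$. For real $w>\max\{p,0\}$, the subordination formula
\[
e^{-2\rho w}=\frac w{\sqrt\pi}\int_0^\infty s^{-3/2}e^{-w^2/s-\rho^2s}\,ds
\]
and Fubini's theorem give
\begin{equation}\label{sub}
\mathcal D(w)=\frac w{\sqrt\pi}\int_0^\infty s^{-3/2}e^{-w^2/s}f(s)\,ds .
\end{equation}
The right side is holomorphic in the open set $\{\Re(w^2)>H\}$. If $p>0$ and $p^2>H+L^2/4$, this set contains a half-strip $\{\Re w\ge p,\ |\Im w|\le\eta\}$ with $\eta>L/2$. Then $\mathcal D$ continues across a segment of its line of convergence of length greater than $L$. This contradicts P\'olya's theorem, as $(2\rho_n)$ has density $L/(2\pi)$. Hence
\begin{equation}\label{step2}
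p>0\quad\Longrightarrow\quad p^2-L^2/4\le H .
\end{equation}

\emph{Step 3: conclusion.} Suppose $p>0$. Since $p<p_*$, we have $\pi^2\sigma^2/(4p^2)>L^2/4$. Letting $p'\downarrow p$ in \eqref{step1} and using \eqref{step2}, we obtain $p^2-L^2/4\le a$. This proves (a), and shows that $p\le0$ in case (b).

In case (b) we can now let $p'\downarrow0$ in \eqref{step1}, which gives $H=-\infty$. The right side of \eqref{sub} is then an odd entire function. By P\'olya's theorem, $p=-\infty$. So $\mathcal D$ is bounded for $\Re w\ge0$ and, being odd, on all of $\mathbb C$. By Liouville's theorem $\mathcal D=0$, and hence $\mathbf u=0$.
\end{proof}

To prove Theorem~\ref{thmC}, choose $(a+L^2/4)^{1/2}<p_1<p_2<p_*$. For $j=1,2$ let $X_j$ be the Banach space of sequences with norm
\[
\|\mathbf u\|_j=\sup_n|u_n|e^{-2p_j\rho_n}.
\]
The embedding $X_1\subset X_2$ is compact, and $\mathbf u\mapsto f(s)$ is continuous on $X_2$ for each $s>0$. Put $S(\mathbf u)=\sup_ke^{-az_k}|f(s_k)|$. The space $Z=\{\mathbf u\in X_2:S(\mathbf u)<\infty\}$ is complete for the norm $\|\cdot\|_2+S$. By Lemma~\ref{lem:dich}(a), $Z\subset X_1$. The closed graph theorem gives
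\[
\|\mathbf u\|_1\le C\bigl(\|\mathbf u\|_2+S(\mathbf u)\bigr),\qquad\mathbf u\in Z .
\]

Suppose that some sequence $\mathbf u^j\in Z$ satisfies $\|\mathbf u^j\|_2=1$ and $S(\mathbf u^j)\to0$. It is bounded in $X_1$, so a subsequence converges in $X_2$. The limit has norm $1$ and all its samples vanish, contrary to Lemma~\ref{lem:dich}(b). Therefore $\|\mathbf u\|_2\le CS(\mathbf u)$ on $Z$. Since $Z$ contains the bounded sequences and $p_2<\pi\sigma/L$, the theorem follows. \qed

\subsection{Construction of the feedback: proof of Theorem \ref{thmB}(i)}

Fix $a'\in(a,a_*)$. For $j\ge0$ and $v\in L^2$, consider the minimal norm problem
\[
(\mathcal P_{j,v})\qquad\min\Bigl\{\sum_{k\ge j}e^{2a'z_k}c_k^2:\ e^{-s_jP}v+\sum_{k\ge j}c_ke^{-s_kP}g=0\Bigr\}.
\]
The tail $(\tau_k)_{k\ge j}$ is regular with density $\sigma$. Apply Theorem~\ref{thmC} to this tail, with $a'$ in place of $a$ and with $u_n=\langle\varphi,\phi_n\rangle g_n$, where $\varphi\in L^2$. By admissibility, $\sum_ng_n^{-2}e^{4p_*\rho_n-2s_j\lambda_n}<\infty$. Hence
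\[
\|e^{-s_jP}\varphi\|^2\le C_j\sum_{k\ge j}e^{-2a'z_k}\langle e^{-s_kP}g,\varphi\rangle^2 .
\]
The sum on the right is $\|\mathcal B_j^*\varphi\|^2$, where $\mathcal B_j$ is the bounded operator $(c_k)\mapsto\sum_{k\ge j}c_ke^{-s_kP}g$ on the weighted $\ell^2$ space. By Douglas' lemma \cite{Dou}, $(\mathcal P_{j,v})$ is feasible, and its unique minimizer is a bounded linear function of $v$. Denote the first entry of the minimizer by $\Lambda_j(v)$.

Given $c_j$, the constraint of $(\mathcal P_{j,v})$ is the constraint of $(\mathcal P_{j+1,v'})$ with
\[
v'=e^{-(\tau_{j+1}-\tau_j)P}(v+c_jg).
\]
So the tail of the minimizer of the first problem is the minimizer of the second. By induction, the feedback $c_k=\Lambda_k(y(\tau_k^-))$ produces exactly the minimizer of $(\mathcal P_{0,y(\tau_0^-)})$. As noted in Section~\ref{sec2}, it can be written $c_k=\langle y(t_k),\ell_k\rangle$. The Cauchy--Schwarz inequality gives
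\[
\Sigma:=\sum_k|c_k|e^{az_k}\le C\|y_0\|,
\]
which contains the bound on $c_k$.

It remains to estimate the state. Write $t=T-s$ and $y_n=\langle y,\phi_n\rangle$. The constraint gives two expressions for each mode:
\[
y_n(t)=e^{-\lambda_n(T-s)}y_n(0)+g_n\sum_{s_k\ge s}c_ke^{\lambda_n(s-s_k)}=-g_n\sum_{s_k<s}c_ke^{\lambda_n(s-s_k)} .
\]
The function $s'\mapsto a/s'+\lambda_ns'$ decreases on $(0,s]$ if $\lambda_n\le a/s^2$, and increases on $[s,\infty)$ otherwise. Thus
\[
e^{\lambda_n(s-s')}\le e^{a/s'-a/s}
\]
holds for $s'\le s$ in the first case, and for $s'\ge s$ in the second. Use the second expression for $y_n(t)$ in the first case, and the first expression in the second case. In both cases
\[
|y_n(t)|\le e^{-a/s}\bigl(e^{a/T}|y_n(0)|+|g_n|\Sigma\bigr).
\]
Taking the $\ell^2$ norm in $n$ completes the proof. \qed

\subsection{Optimality: proof of Theorem \ref{thmB}(ii)}

The theorem will follow from a uniqueness statement for the series $F(\lambda)=\sum_kc_ke^{-\lambda s_k}$.

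\begin{proposition}\label{prop:uniq}
Assume \eqref{reg}. Let $(c_k)$ be a real sequence, not identically zero, such that the series $F(\lambda_n)$ converges for every $n$ and
\begin{equation}\label{tiny}
\limsup_n\lambda_n^{-1}\ln|F(\lambda_n)|\le-T .
\end{equation}
Then $a:=\liminf_ks_k\ln(1/|c_k|)$ satisfies $0\le a\le a_*$.
\end{proposition}

\begin{proof}
The series $\sum c_ke^{-\lambda_1s_k}$ converges, so $\sum c_k$ converges by Abel's test. In particular $a\ge0$. Summation by parts shows that $\sum c_k\psi(s_k)$ converges for $\psi\in C^1[0,T]$, and that all its partial sums satisfy
\begin{equation}\label{abel}
\Bigl|\sum_{k\le K}c_k\psi(s_k)\Bigr|\le C\|\psi\|_{C^1[0,T]} .
\end{equation}
So $F$ is entire. Both $F$ and its partial sums are bounded by $C(1+|\lambda|)$ for $\Re\lambda\ge0$.

\medskip
\emph{Step 1: if $a<\infty$, then $a\le a_*$.} Put $p=(a+L^2/4)^{1/2}$. For $0<a'<a$ we have $\sum|c_k|e^{a'z_k}<\infty$, and therefore $|F(\lambda)|\le C\exp(-2\sqrt{a'\Re\lambda})$ for $\Re\lambda\ge0$. Whether $a$ is positive or zero, the function $\Phi(w)=F(w^2)$ is thus of exponential type in $|\arg w|\le\pi/4$, and
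\[
\ind_\Phi(\pm\theta)\le-2\sqrt{a\cos2\theta}\qquad(0\le\theta\le\pi/4).
\]
Apply \eqref{bern} with $\xi_n=\rho_n$ and $\tan\theta=L/(2p)\le1$. By \eqref{tiny}, the first term of the maximum is $-\infty$. Since $1-\tan^2\theta=a/p^2$, we get
\begin{equation}\label{Fdecay}
\limsup_{\lambda\to+\infty}\frac{\ln|F(\lambda)|}{\sqrt\lambda}\le-\frac{2a}p-\frac{L^2}{2p}=-2p .
\end{equation}

Let $\mathcal I(\zeta)=\sum_j\zeta^j/(j!)^2=I_0(2\sqrt\zeta)$, where $I_0$ is the modified Bessel function. With the principal square root,
\[
|\mathcal I(\zeta)|\le e^{2\Re\sqrt\zeta},\qquad\int_0^\infty e^{-s\lambda}\mathcal I(q\lambda)\,d\lambda=\frac{e^{q/s}}s\quad(s>0,\ q\in\mathbb C).
\]
For $q<0$ and $\varepsilon>0$, dominated convergence for the partial sums of $F$ gives
\[
\sum_kc_k\frac{e^{q/(s_k+\varepsilon)}}{s_k+\varepsilon}=\int_0^\infty e^{-\varepsilon\lambda}F(\lambda)\mathcal I(q\lambda)\,d\lambda .
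\]
The function $s^{-1}e^{q/s}$ is smooth on $[0,\infty)$. We may thus let $\varepsilon\to0$, using \eqref{abel} on the left and \eqref{Fdecay} on the right:
\[
G(q):=\sum_kc_kz_ke^{qz_k}=\int_0^\infty F(\lambda)\mathcal I(q\lambda)\,d\lambda\qquad(q<0).
\]
The Dirichlet series $G$ converges for $\Re q<a$, and its line of convergence is $\Re q=a$. By \eqref{Fdecay}, the integral is holomorphic in the convex region
\[
\{\Re\sqrt q<p\}=\Bigl\{\Re q<p^2-\frac{(\Im q)^2}{4p^2}\Bigr\}.
\]
This region contains the segment $\{a+i\eta:|\eta|<pL\}$. P\'olya's theorem gives $2pL\le2\pi\sigma$. That is, $p\le p_*$ and $a\le a_*$.

\medskip
\emph{Step 2: $a$ is finite.} Suppose that $a=\infty$. If there were a last nonzero coefficient $c_K$, we would have $F(\lambda)\sim c_Ke^{-\lambda s_K}$ as $\lambda\to+\infty$. Since $s_K<T$, this contradicts \eqref{tiny}. So infinitely many $c_k$ are nonzero.

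For $q\ge1$ let $K=K(q)$ be an index at which $|c_k|e^{qz_k}$ is maximal, and put $z=z_K$. Then $z\to\infty$ as $q\to\infty$, and $|c_K|\ge ce^{-qz}$. Let $\varepsilon\in(0,1/20]$ be a constant to be chosen. Set
\[
\xi=qz^2,\qquad\varrho=\varepsilon\sqrt q\,z^2,\qquad d_k=|z_k-z|,
\]
and
\[
\Psi(\zeta)=\frac{F(\xi+\zeta)}{c_Ke^{-(\xi+\zeta)s_K}}=\sum_kb_ke^{-\zeta(s_k-s_K)} .
\]
Here $b_K=1$, and the maximality of $K$ gives
\[
|b_k|\le\exp\Bigl(-q(z_k-z)-qz^2\Bigl(\frac1{z_k}-\frac1z\Bigr)\Bigr)=e^{-qd_k^2/z_k}.
\]
Also $|s_k-s_K|=d_k/(zz_k)$. We show that $\Psi$ must be small on the disc $|\zeta|\le\varrho$, and then that it cannot be.

For $|\zeta|\le5\varrho$, the $k$-th term of $\Psi$ has modulus at most
\[
\exp\bigl((-qd_k^2+5\varepsilon\sqrt q\,zd_k)/z_k\bigr).
\]
If $d_k\le z/2$, this is at most $e^{13\varepsilon^2z}$, and there are $O(z)$ such indices. If $d_k>z/2$, then $z_k\le3d_k$ and the term is at most $e^{-qd_k/6}$. Since the $z_k$ are separated,
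\begin{equation}\label{Psibd}
|\Psi(\zeta)|\le Cze^{13\varepsilon^2z}\qquad(|\zeta|\le5\varrho).
\end{equation}

The interval $[\sqrt\xi,\sqrt{\xi+\varrho}]$ has length at least $\varepsilon z/3$, and the gaps $\rho_{n+1}-\rho_n$ are bounded. So for large $q$ we can select $J=\lceil c_0\varepsilon z\rceil$ points $\zeta_n=\lambda_n-\xi$ in $[0,\varrho]$, where $c_0>0$ does not depend on $\varepsilon$. They are at mutual distance at least $1$. By \eqref{tiny}, for large $q$,
\[
|\Psi(\zeta_n)|\le Ce^{3qz-T\xi/2}\le e^{-T\xi/4}.
\]
The Lagrange interpolation polynomial $W$ of $\Psi$ at these points satisfies $|W|\le J(6\varrho)^Je^{-T\xi/4}$ for $|\zeta|\le5\varrho$. This bound tends to $0$, because $J\ln(6\varrho)=O(\sqrt\xi\ln\xi)$. Apply the maximum principle to $(\Psi-W)/\prod(\zeta-\zeta_n)$ on $|\zeta|\le5\varrho$, and use \eqref{Psibd}. We obtain
\[
|\Psi-W|\le C\,2^{-J}ze^{13\varepsilon^2z}\qquad(|\zeta|\le\varrho).
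\]
Fix $\varepsilon$ so that $13\varepsilon<c_0\ln2$. Then
\begin{equation}\label{Psismall}
\sup_{|\zeta|\le\varrho}|\Psi(\zeta)|\to0\qquad\text{as }q\to\infty .
\end{equation}

On the other hand, for real $x\neq0$ we have
\[
0\le\frac1\varrho\int_{-\varrho}^\varrho\Bigl(1-\frac{|\eta|}\varrho\Bigr)e^{-i\eta x}\,d\eta\le\frac4{\varrho^2x^2},
\]
and this average equals $1$ for $x=0$. Therefore
\[
\Bigl|\frac1\varrho\int_{-\varrho}^\varrho\Bigl(1-\frac{|\eta|}\varrho\Bigr)\Psi(i\eta)\,d\eta-1\Bigr|
\le\frac4{\varepsilon^2q}\sum_{k\ne K}|b_k|\frac{z_k^2}{z^2d_k^2}.
\]
The indices with $d_k\le z/2$ contribute at most $\frac94\sum_{k\neq K}d_k^{-2}\le C$ to the last sum. The others contribute at most $9z^{-2}\sum_k e^{-qd_k/3}\le C$. So the average of $\Psi$ tends to $1$ as $q\to\infty$, which contradicts \eqref{Psismall}.
\end{proof}

We now prove Theorem~\ref{thmB}(ii). If $g_n=0$ for some $n$, the solution with $y_0=\phi_n$ never tends to zero, and there is nothing to prove. So assume that all $g_n$ are nonzero. If $g$ is admissible take any $y_0\ne0$, and otherwise take $y_0=\phi_1$. Suppose that $y(t)\to0$. Letting $K\to\infty$ in
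\[
e^{-\lambda_ns_K}y_n(\tau_K)=e^{-\lambda_nT}y_n(0)+g_n\sum_{k\le K}c_ke^{-\lambda_ns_k}
\]
shows that the series $F(\lambda_n)$ converges, with sum $-e^{-\lambda_nT}y_n(0)/g_n$. Thus \eqref{tiny} holds, and $(c_k)$ is not identically zero. Since $|c_k|\,\|g\|\le\|y(\tau_k)\|+\|y(\tau_k^-)\|$, Proposition~\ref{prop:uniq} gives
\[
0\le\liminf_{t\to T^-}(T-t)\ln\frac1{\|y(t)\|}\le\liminf_ks_k\ln\frac1{|c_k|}\le a_* .
\]
In particular $a_*\ge0$, that is, $\sigma\ge\sigma_*$. \qed

\section{Conclusions and possible extensions}

We have determined the optimal speed of finite-time impulse stabilization for \eqref{sys} in two settings. With unrestricted impulse profiles, geometric times and a control set that misses an interval, it is doubly exponential with exponent $\ln2/\ln b$. With one admissible actuator and a regular schedule, there is a density threshold $L^2/(2\pi)$, and above it the supremum of the attainable decay constants is $\pi^2\sigma^2/L^2-L^2/4$.

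Our arguments do not decide the endpoint cases $\sigma=\sigma_*$ and $a=a_*$. It would also be interesting to know whether Theorem~\ref{thmB}(ii) holds for irregular schedules, with $\sigma$ replaced by $\limsup k(T-\tau_k)$. Another open problem is to find the threshold for several fixed actuators, which may depend on the geometry of $\omega$.

\end{document}
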